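# Precision Bounds for the Approximation of Smooth Functions on $\mathbb R^d$ by Neural and Mixture Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the Sobolev class of order $r$ in $L_p(\mathbb R^d)$ with weight $\exp(-\sum|x_i|^\alpha)$, where $d\ge2$, $\alpha\ge2$ and $1\le p\le\infty$. Put $\gamma=(1-1/\alpha)r$. Maiorov and Meir gave the same error bound $n^{-\gamma/d}$ for neural networks and for mixtures of experts with $n$ units. We show that the two architectures differ sharply once the error bound must survive relative perturbations of the outer weights.

For perturbations of size $2^{-\tau}$, the worst-case error of networks with one hidden layer is at least $c\tau^{-\gamma}$, whatever the width and the activation function. Logistic networks attain this order. If $B$ bits of precision may be distributed freely among the units, the optimal error of logistic networks is $B^{-\gamma/(d+1)}$, while that of mixtures with logistic gates is $B^{-\gamma/d}$. These last two orders are exact up to logarithmic factors.

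**Key words:** Neural Networks, Mixture of Experts, Weighted Approximation, Lower Bounds, Finite Precision.

## 1 Introduction

Approximation bounds for neural networks are usually expressed through the number of hidden units. On compact domains Mhaskar [15] obtained the rate $n^{-r/d}$ for Sobolev classes and smooth activation functions. Maiorov and Meir [12] carried this result to $\mathbb R^d$ with the weight $\exp(-\sum|x_i|^\alpha)$, $\alpha\ge2$, where the rate becomes $n^{-\gamma/d}$ with $\gamma=(1-1/\alpha)r$. They gave the same bound for mixtures of experts [11] with normalized logistic gates. Rates on unbounded domains for classes of Barron type can be found in [1][16].

The constructions in [12] and [15] form finite differences with a very small step, so that the approximant is a small sum of very large terms. It is natural to ask whether they can be improved so as to tolerate rounding. On bounded domains they can. Fu and Wang [8] attain the rate $n^{-r/d}$ in $L_2$ by logistic networks with polynomially bounded outer weights, so $O(\log n)$ correct bits in each of these weights suffice. For ReLU networks, Zhang *et al.* [20] show that finite precision limits the accuracy to a power of the unit roundoff. Particular dictionaries have exponentially ill-conditioned Gram matrices [4], but this does not preclude stable approximants. Mao and Xu [14] count bits instead of parameters, and derive lower bounds from metric entropy.

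In this paper we show that on $\mathbb R^d$, $d\ge2$, such an improvement is possible for mixtures and impossible for neural networks. We say that a unit has *precision* $\tau$ if the error bound must hold after its outer weight is multiplied by any factor within $2^{-\tau}$ of 1. In this model we prove the following for every $1\le p\le\infty$.

1. Networks of precision $\tau$ have worst-case error at least $c\tau^{-\gamma}$, for every width and every activation function (Theorem 3.1). The rate of [12] therefore requires a precision of order $n^{1/d}$ bits. For the logistic activation this precision suffices (Theorem 3.2).
2. If the precisions of the units add up to $B$, the optimal error of logistic networks lies between $c(B\log B)^{-\gamma/(d+1)}$ and $CB^{-\gamma/(d+1)}$ (Theorem 3.3).
3. Mixtures with logistic gates and constant experts attain $n^{-\gamma/d}$ with precision $O(\log n)$. Their optimal error is $B^{-\gamma/d}$, up to logarithms (Theorem 4.1).

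The closest antecedents of our lower bounds are the singular value decomposition of the Radon transform with a Gaussian weight [6], and the study of ridge approximation in the Gaussian plane by Donoho and Johnstone [7]. Exponentially small singular values already appear there. Those results rest on rotation invariance and Hilbert space structure, that is, on $p=\alpha=2$. They also do not show how many units must have high precision, which is what produces the exponent $d+1$.

Our strategy is as follows. We construct about $m^d$ functionals, located at distance about $m^{1/\alpha}$ from the origin, which take values of arbitrary signs on the Sobolev class but are exponentially small on every ridge function. Only units of precision at least $cm$ can influence them, and a count of sign patterns shows that nearly $m^d$ such logistic units are needed. Mixtures escape because normalization makes each expert local.

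Section 2 defines the precision model and collects the tools we need. Section 3 treats neural networks, Section 4 treats mixtures, and Section 5 discusses what remains open. The lemmas of Sections 3 and 4 are proved in the appendices.

Constants that are used again are numbered $c_1,c_2,\dots$. The letters $c,C$ denote positive constants that may change from line to line, and $m\ge m_0$ means that $m$ is sufficiently large. Unless stated otherwise, all constants depend only on $d,r,p,\alpha$.

## 2 Weighted Approximation with Finite Precision

Throughout the paper $d\ge2$ and $r\ge1$ are integers, $\alpha\ge2$ and $1\le p\le\infty$. We put $Q(x)=\sum_i|x_i|^\alpha$ and

$$\|f\|=\|e^{-Q}f\|_{L_p(\mathbb R^d)},\qquad W=\{f:\|D^\rho f\|\le1,\ |\rho|\le r\},\qquad \gamma=\Big(1-\frac1\alpha\Big)r .$$

For real or complex vectors, $|\cdot|$ is the Euclidean norm and $a\cdot x=\sum a_ix_i$.

### 2.1 The precision model

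The neural networks and mixture networks of [12] are

$$h(x)=\sum_{k=1}^nc_k\phi(a_k\cdot x+b_k),\qquad g(x)=\frac{\sum_{k=1}^nc_k\phi(a_k\cdot x+b_k)}{\sum_{k=1}^n\phi(a_k\cdot x+b_k)} .$$

Each is a sum $\sum_kv_k$, where $v_k$ is the term containing the outer weight $c_k$. Given precisions $\tau_k\ge1$, the *guaranteed error* of approximation to $f$ is

$$e=\sup_{|\delta_k|\le2^{-\tau_k}}\Big\|f-\sum_k(1+\delta_k)v_k\Big\| .$$

This is the usual relative error model for rounding [10]. The $\delta_k$ do not depend on $x$, and the inner parameters are exact and unrestricted. We also use the larger quantity $e^*$, in which each of the $d+2$ parameters of unit $k$ may be multiplied by its own factor within $2^{-\tau_k}$ of 1. Lower bounds will be proved for $e$ and upper bounds for $e^*$.

We write $E_H(n,\tau)=\sup_{f\in W}\inf e$, where the infimum is over neural networks with at most $n$ units and all $\tau_k=\tau$. We write $E_H(B)$ when the infimum is over networks of any width and all precisions with $\sum\tau_k\le B$. The quantities $E_G$ are defined in the same way for mixtures, and a star means that $e^*$ is used.

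Taking $\delta=0$, and then comparing $\delta$ with $-\delta$, we see that $e\le\epsilon$ implies

$$\Big\|f-\sum_kv_k\Big\|\le\epsilon,\qquad\Big\|\sum_k\delta_kv_k\Big\|\le\epsilon\quad\text{whenever }|\delta_k|\le2^{-\tau_k}.\tag{1}$$

### 2.2 Polynomials and sign patterns

For a positive integer $m$ we put

$$R=m^{1/\alpha},\qquad x=Ry,\qquad\omega(y)=e^{-mQ(y)} .$$

Every function of $x$ is also regarded as a function of $y$, so that $\|f\|=R^{d/p}\|\omega f\|_{L_p(dy)}$. This change of scale does not affect relative perturbations. Note that $(R/m)^r=m^{-\gamma}$.

Since $\omega\le e^{dm-m|y|^2}$ and $R\le\sqrt m$, for every $K\ge0$ we have

$$|f|\le Ae^{m|y|^2/2}\quad\Longrightarrow\quad\|f\,\mathbf 1_{|y|\ge K}\|\le CAe^{(d-K^2/4)m},\tag{2}$$

with $C$ independent of $K$. We also use the inequality $|t|^j\le e^{mt^2/2}$, valid for $0\le j\le m$.

**Lemma 2.1** *For $f\in W$ and $m\ge1$ there is a polynomial $P=\sum_{s\in\{0,\dots,m\}^d}p_sy^s$ with*

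$$\|f-P\|\le Cm^{-\gamma},\qquad\sum_s|p_s|\le e^{c_1m}.$$

*Moreover, there is an integer $K_0$, independent of $f$ and $m$, such that $\|f\,\mathbf 1_{|y|\ge K_0}\|\le Cm^{-\gamma}$.*

PROOF The first inequality is the weighted Jackson theorem [12, Lemma 2.1], with all coordinate degrees equal to $m$. It gives $\|P\|\le C$, so $\int_{[-1,1]^d}|P|\,dy\le Ce^{dm}$. Hence the coefficients of $P$ in the basis of products of Legendre polynomials are at most $e^{Cm}$. The absolute values of the coefficients of the $k$th Legendre polynomial sum to at most $3^k$, which gives the second inequality.

Thus $|P|\le e^{c_1m}e^{m|y|^2/2}$. The last assertion follows by applying (2) to $P$, with $K_0^2/4\ge c_1+d+1$. □

Call a set $\Sigma\subset\{-1,0,1\}^M$ *dense* if every $\sigma\in\{-1,1\}^M$ agrees with some member of $\Sigma$ in at least $3M/4$ places.

**Lemma 2.2** *(i) Any $M$ real polynomials of degree at most $D\ge1$ in $N$ variables realize at most $(8eMD)^N$ sign vectors. (ii) A dense set satisfies $\log|\Sigma|\ge M/8$.*

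PROOF For $M\ge N$, Warren's theorem [18], in the form given in [9], yields the bound $(8eMD/N)^N$. For $M<N$ the trivial bound $3^M$ suffices. For (ii), Hoeffding's inequality shows that a random $\sigma$ agrees with a given vector in at least $3M/4$ places with probability at most $e^{-M/8}$. □

## 3 Precision Bounds for Neural Networks

### 3.1 A lower bound for every activation function

**Theorem 3.1** *For every measurable $\phi$, every $n\ge1$ and every $\tau\ge1$,*

$$E_H(n,\tau)\ge c\,\tau^{-\gamma},$$

*where $c$ does not depend on $\phi$, $n$ or $\tau$.*

We first define the functionals used in the proof. Let $y_0=(1,\dots,1)$ and $\xi_0=\nabla Q(y_0)=\alpha y_0$. Since $d\ge2$, we may choose a real vector $\xi_1\perp\xi_0$ with $|\xi_1|=|\xi_0|$.

Let $\eta\le1/20$ be a positive constant, fixed in the proof of Lemma 3.1, and put $\Omega_j=y_0+[-j\eta,j\eta]^d$. Let $\chi$ be the product of $d$ trapezoidal functions which equals 1 on $\Omega_2$ and vanishes outside $\Omega_3$. It is Lipschitz, and it is a polynomial on each of $3^d$ boxes that make up $\Omega_3$. Set

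$$\kappa(z)=\prod_{i=1}^d\Big(\frac{\sin(z_i/2d)}{z_i/2d}\Big)^2 .$$

For $u\in\Omega_1$ define

$$G_u(y)=\omega(y)\,\kappa(m(y-u))\exp\big(\mathrm i\,m\,\xi_1\cdot(y-u)-m\,(y-u)\cdot(y-u)\big),$$

$$\Lambda_uf=R^{d/p}m^d\int f\,\chi\,\operatorname{Re}G_u\,dy .$$

A ridge function, that is, a function of a single linear form, is constant along some direction in the plane of $\xi_0$ and $\xi_1$. Along that direction either the weight changes exponentially or the kernel oscillates. The first lemma exploits this. The lemmas of this section are proved in Appendix A.

**Lemma 3.1** *Let $v_1,\dots,v_n$ be ridge functions of finite norm, with arbitrary directions. For every $m\ge1$ and $u\in\Omega_1$,*

$$\Big|\Lambda_u\sum_kv_k\Big|\le Ce^{-c_2m}\sup_{|\delta_k|\le1}\Big\|\sum_k\delta_kv_k\Big\| .$$

*The constants do not depend on $n$.*

**Lemma 3.2** *Let $m\ge m_0$ and $\epsilon_m=c_3m^{-\gamma}$. There are $M$ points $u_j\in\Omega_1$, where $cm^d\le M\le m^d$, such that the functionals $\Lambda_j=\Lambda_{u_j}$ have the following properties.*

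1. *For every $\sigma\in\{-1,1\}^M$ there is $f_\sigma\in W$, supported in $\{y\in\Omega_2\}$, with $\sigma_j\Lambda_jf_\sigma\ge\epsilon_m/2$ for all $j$.*
2. *For every $f$ we have $\sum_j|\Lambda_jf|\le c_4M\|f\|$.*

**Proof of Theorem 3.1:** Let $m$ be the least integer with $m\ge m_0$ and $e^{c_2m}\ge2^\tau$. Then $m\le C\tau$. Fix any $\sigma$, and suppose that a network $h$ approximates $f_\sigma$ with guaranteed error $\epsilon<\infty$. By (1) and Lemma 3.1,

$$|\Lambda_jh|\le Ce^{-c_2m}2^\tau\epsilon\le C\epsilon .$$

Lemma 3.2 now gives

$$\frac{\epsilon_m}2\le\frac1M\sum_j\big(|\Lambda_j(f_\sigma-h)|+|\Lambda_jh|\big)\le(c_4+C)\epsilon .$$

Hence $\epsilon\ge cm^{-\gamma}\ge c\tau^{-\gamma}$. □

The proof allows a different activation function in each unit.

### 3.2 An upper bound for logistic networks

For the rest of the paper we use the activation function of [12, Section 4].

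**Assumption 3.1** $\phi(t)=(1+e^{-t})^{-1}$.

**Theorem 3.2** *Under Assumption 3.1, for all $n\ge1$ and $\tau\ge1$,*

$$E_H^*(n,\tau)\le C\big(n^{-\gamma/d}+\tau^{-\gamma}\big).$$

Thus Theorem 3.1 is sharp as soon as $n\ge\tau^d$. As in [12][15], we pass from polynomials to networks. To keep the coefficients below $e^{Cm}$, we use a fixed step and a longer expansion in place of a vanishing step.

**Lemma 3.3** *For every $K>0$ there is an integer $H=H(K)$ with the following property. For $m\ge1$ and $0\le j\le m$ there is $U_j(t)=\sum_{l=0}^{Hm}u_{jl}e^{lt/H}$ such that*

$$\sum_l|u_{jl}|\le2(H4^H)^m,\qquad|t^j-U_j(t)|\le e^{-Km}e^{mt^2/2}\quad(t\in\mathbb R).$$

**Proof of Theorem 3.2:** Take $P$ from Lemma 2.1 and $K=c_1+d+1$. Put

$$V=\sum_sp_s\prod_iU_{s_i}(y_i)=\sum_{l\in\{0,\dots,Hm\}^d}q_l\,e^{l\cdot y/H}.$$

Then $\sum|q_l|\le e^{c_5m}$. Replacing the factors of $y^s$ one at a time gives $|P-V|\le Ce^{(c_1-K)m}e^{m|y|^2/2}$, so $\|P-V\|\le Ce^{-m}$ by (2).

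Let $A=(c_5+3d+1)m$ and

$$h=\sum_lq_l\,e^{A}\,\phi(l\cdot y/H-A).$$

We have $|e^A\phi(t-A)-e^t|\le e^{2t-A}$ and $e^{2l\cdot y/H}\le e^{2dm}e^{m|y|^2/2}$. By (2), $\|V-h\|\le Ce^{-m}$.

Both $\phi$ and $\phi'$ are bounded by 1, and the inner parameters of $h$ are at most $Cm$ in absolute value. Relative perturbations of size $2^{-\tau}$ in all parameters therefore change $h$ by at most

$$C\,2^{-\tau}e^{c_5m+A}\,m\,(1+|y|).$$

This has norm at most $Ce^{-m}$ when $\tau\ge c_6m$.

We have shown that $e^*\le Cm^{-\gamma}$ whenever $n\ge(Hm+1)^d$ and $\tau\ge c_6m$. Choose the largest such $m$. If there is none, use $h=0$. □

### 3.3 The total precision of a logistic network

Theorem 3.1 leaves open the possibility that a few very precise units suffice. The next theorem rules this out.

**Theorem 3.3** *Under Assumption 3.1, for all $B\ge2$,*

$$c\,(B\log B)^{-\gamma/(d+1)}\le E_H(B)\le E_H^*(B)\le C\,B^{-\gamma/(d+1)} .$$

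The subnetwork formed by the precise units need not be close to the target. We must therefore count the signs of its integrals $\Lambda_j$, and not those of its point values.

**Lemma 3.4** *Let $m\ge m_0$ and $1\le n\le m^{d+1}$. There is a set $\Sigma\subset\{-1,0,1\}^M$, with $\log|\Sigma|\le Cn\log m$, that has the following property. Let $h=\sum v_k$ be a logistic network with at most $n$ units, where $\|v_k\|\le2^{m^{d+1}}$ for all $k$. Then some member of $\Sigma$ agrees with $\operatorname{sgn}\Lambda_jh$ at every $j$ for which $|\Lambda_jh|\ge e^{-m}$.*

**Proof of Theorem 3.3:** For the upper bound, take $\tau=B^{1/(d+1)}$ and $n=\lfloor\tau^d\rfloor$ in Theorem 3.2.

For the lower bound, let $m\ge m_0$ and $\epsilon=\epsilon_m/(16c_4)\le1$. We claim that

$$E_H(B)<\epsilon\quad\Longrightarrow\quad B\ge c\,m^{d+1}/\log m .\tag{3}$$

We may assume $B\le m^{d+1}$. For each $\sigma$, choose a network $h=\sum v_k$ with $\sum\tau_k\le B$ that approximates $f_\sigma$ with guaranteed error at most $\epsilon$. By (1),

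$$\|f_\sigma-h\|\le\epsilon,\qquad\|v_k\|\le2^{\tau_k}\epsilon .\tag{4}$$

By Lemma 3.2, at most $M/4$ indices satisfy $|\Lambda_j(f_\sigma-h)|>\epsilon_m/4$. At all other indices $\sigma_j\Lambda_jh\ge\epsilon_m/4$.

Write $h=h_0+h_1$, where $h_0$ contains the units with $\tau_k\le c_2m$. There are at most $B$ of them. Applying Lemma 3.1 to each one separately gives, for $m\ge m_0$,

$$|\Lambda_jh_0|\le CB\,(2/e)^{c_2m}\epsilon\le\epsilon_m/8 .$$

Consequently $\sigma_j\Lambda_jh_1\ge\epsilon_m/8\ge e^{-m}$ for at least $3M/4$ indices.

The network $h_1$ has at most $n=\lceil B/(c_2m)\rceil$ units, each of norm at most $2^B$. Since $\sigma$ was arbitrary, the set $\Sigma$ of Lemma 3.4 is dense. By Lemma 2.2,

$$cm^d\le M/8\le C(B/m+1)\log m,$$

which proves (3).

Finally take $m=\lceil C(B\log B)^{1/(d+1)}\rceil$, with $C$ so large that $m\ge m_0$ and the conclusion of (3) fails. Then $E_H(B)\ge\epsilon$, which is the required bound. □

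This lower bound uses only (4). By Jensen's inequality, (4) also holds if the $\delta_k=\pm2^{-\tau_k}$ have independent uniform random signs and the *expected* error is at most $\epsilon$. The lower bound of Theorem 3.3 is therefore valid for such random perturbations as well.

## 4 Precision Bounds for Mixture Networks

We now show that normalization removes the obstruction, with the same logistic units and with constant experts.

**Theorem 4.1** *Let Assumption 3.1 hold. If $n\ge2$ and $\tau\ge c_7\log n$, then*

$$E_G^*(n,\tau)\le Cn^{-\gamma/d}.\tag{5}$$

*Moreover, for all $B\ge2$,*

$$c\,(B\log B)^{-\gamma/d}\le E_G(B)\le E_G^*(B)\le C\,(B/\log B)^{-\gamma/d}.\tag{6}$$

The proof uses two lemmas, proved in Appendix B. For $i\in\mathbb Z^d$ put

$$z_i=my-i,\qquad I_i=\{y:|z_i|_\infty\le1\},\qquad\lambda=m^{-r}.$$

In this section $l$ runs over $\{0,\dots,r-1\}^d$.

**Lemma 4.1** *For $f\in W$ and $m\ge1$ there are numbers $c_{il}$ such that*

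$$g_i=\frac{\sum_lc_{il}e^{\lambda l\cdot z_i}}{\sum_le^{\lambda l\cdot z_i}}\qquad\text{and}\qquad\mu_i=\max_l|c_{il}|$$

*satisfy*

$$\Big\|\sum_i\mathbf 1_{I_i}|f-g_i|\Big\|\le Cm^{-\gamma},\qquad\Big\|\sum_i\mathbf 1_{I_i}\mu_i\Big\|\le Cm^{r^2},\qquad\mu_i\le e^{c_8m}.$$

The second lemma adapts a standard argument [3][13] to the weighted class. It involves no perturbations.

**Lemma 4.2** *For every $n\ge2$ there is $f\in W$ whose distance from every logistic network and every logistic mixture with at most $n$ units is at least $c(n\log n)^{-\gamma/d}$.*

**Proof of Theorem 4.1:** We use the familiar fact that normalized Gaussian gates (as in [19]) with a common covariance are normalized exponentials of affine functions.

Fix an integer $K_1\ge K_0$ with $K_1^2/4\ge c_8+d+1$, and let $J=[-K_1,K_1]^d$. Let $m\ge m_0$. We use one unit for each pair $(i,l)$ with $|i|_\infty\le K_1m$. Its outer weight is $c_{il}$, and its gate is $\phi(t_{il})$, where

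$$t_{il}(y)=2m^3\,i\cdot y-m^2|i|^2+\lambda\,l\cdot z_i-m^5 .$$

There are at most $Cm^d$ units. Let $\tau\ge(r^2+r+5)\log_2m$, and let $\tilde g$ be any mixture obtained by relative perturbations of size $2^{-\tau}$ in all parameters.

*Outside $J$.* The function $\tilde g$ is a convex combination of the perturbed outer weights, so $|\tilde g|\le2e^{c_8m}$. By (2) and Lemma 2.1,

$$\|(f-\tilde g)\mathbf 1_{y\notin J}\|\le Cm^{-\gamma}.$$

*Inside $J$.* Here $t_{il}\le-m$, and the perturbations change $t_{il}$ by at most $Cm^52^{-\tau}\le C\vartheta$, where $\vartheta=m^{-r^2-r}$. Each perturbed gate therefore equals $e^{t_{il}}(1+O(\vartheta))$. It follows that

$$\tilde g=\sum_{i,l}\pi_{il}c_{il}\,(1+O(\vartheta)),\qquad\pi_{il}=\frac{\exp(-m^2|z_i|^2+\lambda l\cdot z_i)}{\sum_{i',l'}\exp(-m^2|z_{i'}|^2+\lambda l'\cdot z_{i'})}.$$

Put $\pi_i=\sum_l\pi_{il}$. Since $\sum_i\pi_i=1$ and $\sum_l\pi_{il}c_{il}=\pi_ig_i$, we get

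$$|f-\tilde g|\le\sum_i\pi_i\big(|f-g_i|+C\vartheta\mu_i\big).\tag{7}$$

In the terms with $y\in I_i$ we use $\pi_i\le1$. By Lemma 4.1 their sum has norm at most $Cm^{-\gamma}+C\vartheta m^{r^2}\le Cm^{-\gamma}$.

For the remaining terms, let $i_0$ be a lattice point nearest to $my$. It is nearest in each coordinate, so $y\notin I_i$ implies $|z_i|^2-|z_{i_0}|^2\ge3/4$. Also $|\lambda l\cdot z_i|\le C$ on $J$. Hence $\pi_i\le Ce^{-3m^2/4}$, and these terms of (7) sum to at most

$$Cm^de^{-3m^2/4}\big(|f|+e^{c_8m}\big).$$

This also has norm at most $Cm^{-\gamma}$.

Choosing the largest $m\ge m_0$ for which there are at most $n$ units proves (5). If there is no such $m$, use $g=0$.

The upper bound in (6) follows from (5) with $n$ of order $B/\log B$. The lower bound follows from Lemma 4.2, since there are at most $B$ units. □

## 5 Discussion

For logistic networks and $n\ge2$, Theorems 3.1 and 3.2 and Lemma 4.2 combine to give

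$$c\big((n\log n)^{-\gamma/d}+\tau^{-\gamma}\big)\le E_H(n,\tau)\le C\big(n^{-\gamma/d}+\tau^{-\gamma}\big).$$

The resources needed for a guaranteed error $\epsilon$ over $W$ are as follows. The first and last columns are exact up to logarithmic factors.

| | units | common precision $\tau$ | total precision $B$ |
|---|---|---|---|
| logistic networks | $\epsilon^{-d/\gamma}$ | $\asymp\epsilon^{-1/\gamma}$ | $\epsilon^{-(d+1)/\gamma}$ |
| logistic mixtures | $\epsilon^{-d/\gamma}$ | $O(\log(1/\epsilon))$ | $\epsilon^{-d/\gamma}$ |

Maiorov and Meir expected modular networks to have an advantage, although their two bounds coincide. The table exhibits one, for their function class and their activation function. It is not explained by the size of the targets, since the experts in Section 4 may also be exponentially large. Neural networks lose because their terms must cancel to exponential accuracy.

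Two questions remain. The first is to close the logarithmic gaps in Theorems 3.3 and 4.1. The second concerns the model. Our lower bounds apply to approximants that tolerate perturbation. They do not exclude networks whose parameters have short floating-point expansions and produce the necessary cancellation only in exact arithmetic. We do not know whether such networks can improve on the exponent $\gamma/(d+1)$.

## Appendix A

This appendix contains the proofs of Lemmas 3.1 to 3.4. Since $\Omega_3$ has volume at most 1, Hölder's inequality gives

$$R^{d/p}\int_{\Omega_3}|f|\,\omega\,dy\le\|f\| .\tag{8}$$

**Proof of Lemma 3.1:** We shift the kernel into the complex domain, a standard device in analytic microlocal analysis [17].

*Step 1: the shifted kernel.* The function $G=G_u$ is holomorphic where all $\operatorname{Re}y_i>0$. Let $y\in\Omega_3$ and $\zeta\in\mathbb C^d$ with $|\zeta|\le\eta$. Then

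$$Q(y+\zeta)=Q(y)+\xi_0\cdot\zeta+O(\eta|\zeta|),$$

$$(y+\zeta-u)\cdot(y+\zeta-u)=|y-u|^2+O(\eta|\zeta|),$$

with constants depending only on $d$ and $\alpha$. Fix $\eta$ so small that the two remainders together are at most $|\zeta|/5$. Since $|\kappa(z)|\le e^{|\operatorname{Im}z|}$, we obtain

$$|G(y+\zeta)|\le\omega(y)\exp\Big(-m\Big[|y-u|^2+\operatorname{Re}\big((\xi_0-\mathrm i\xi_1)\cdot\zeta\big)-\tfrac65|\zeta|\Big]\Big).\tag{9}$$

For complex $\theta$ with $|\operatorname{Im}\theta|\le1/4$ put

$$\nu_\theta=\frac{\xi_0\cos\theta+\xi_1\sin\theta}{|\xi_0|},\qquad\zeta_\theta=\frac\eta2\,e^{\mathrm i\theta}\nu_\theta .$$

Then

$$(\xi_0-\mathrm i\xi_1)\cdot\zeta_\theta=\tfrac\eta2|\xi_0|\ge\sqrt2\,\eta,\qquad|\zeta_\theta|\le\tfrac\eta2\,e^{1/4}\sqrt{\cosh\tfrac12}\le\tfrac34\eta .$$

By (9), for $0\le t\le1$,

$$|G(y+t\zeta_\theta)|\le\omega(y)\exp\big(-m|y-u|^2-mt\eta/2\big).\tag{10}$$

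*Step 2: one ridge function.* Define

$$\Gamma_\theta(y)=\frac\eta2e^{\mathrm i\theta}\int_0^1G(y+t\zeta_\theta)\,dt,\qquad\psi_\theta=\chi\,G(\cdot+\zeta_\theta)+\Gamma_\theta\;\nu_\theta\cdot\nabla\chi .$$

The function $\psi_\theta$ is supported in $\Omega_3$. Wherever $\nabla\chi\ne0$ we have $|y-u|\ge\eta$. Since $\eta/2\ge\eta^2$, inequality (10) gives

$$|\psi_\theta|\le Ce^{-m\eta^2}\omega .\tag{11}$$

We have $\nu_\theta\cdot\nabla\Gamma_\theta=G(\cdot+\zeta_\theta)-G$, and therefore

$$\psi_\theta-\chi G=\nu_\theta\cdot\nabla(\chi\Gamma_\theta).$$

Let $v_k$ be a function of $a_k\cdot y$. Choose a real $\theta_k$ with $a_k\cdot\nu_{\theta_k}=0$. Then $v_k$ is constant on lines parallel to $\nu_{\theta_k}$, while $\chi\Gamma_{\theta_k}$ is Lipschitz with compact support. Integration along these lines gives

$$\int v_k\,\chi G\,dy=\int v_k\,\psi_{\theta_k}\,dy .$$

*Step 3: summation.* The function $\psi_\theta$ is $2\pi$-periodic and holomorphic in $\theta$ on the strip $|\operatorname{Im}\theta|\le1/4$. By (11), its Fourier series $\psi_\theta=\sum_{q\in\mathbb Z}\hat\psi_qe^{\mathrm iq\theta}$ satisfies $|\hat\psi_q|\le Ce^{-|q|/4}e^{-m\eta^2}\omega$. Hence

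$$\Big|\int\sum_kv_k\,\chi G\,dy\Big|\le Ce^{-m\eta^2}\sum_qe^{-|q|/4}\int_{\Omega_3}\Big|\sum_ke^{\mathrm iq\theta_k}v_k\Big|\,\omega\,dy .$$

The real and imaginary parts of each inner sum have the form $\sum\delta_kv_k$ with $|\delta_k|\le1$. Multiply by $R^{d/p}m^d$ and use (8). The lemma follows with $c_2=\eta^2/2$. □

**Proof of Lemma 3.2:** Choose a smooth $\beta\ge0$ with $\int\beta=1$, supported in a ball about the origin of radius at most 1 on which $\kappa(z)\cos(\xi_1\cdot z)e^{-|z|^2}\ge3/4$. For $L\ge3$ and $|z|\le1$,

$$\sum_{k\in\mathbb Z^d\setminus\{0\}}\kappa(z+Lk)\le(1+C/L^2)^d-1 .$$

Fix $L$ so that this is at most $1/4$. Let $u_j=y_0+Lj/m$, where $j\in\mathbb Z^d$ and $0\le j_i\le\eta m/L$. The number $M$ of these points is as stated. Define

$$f_\sigma=\epsilon_mR^{-d/p}\,e^{mQ(y)}\sum_j\sigma_j\,\beta(m(y-u_j)).\tag{12}$$

The terms have disjoint supports, contained in $\Omega_2$ for $m\ge m_0$. The function $Q$ is smooth there, so each derivative with respect to $x$ costs a factor of at most $Cm/R$. Thus $\|D^\rho f_\sigma\|\le C\epsilon_m(m/R)^r=Cc_3$ for $|\rho|\le r$. Hence $f_\sigma\in W$ if $c_3$ is small.

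Put $\kappa_m(z)=\kappa(z)\cos(\xi_1\cdot z)e^{-|z|^2/m}$. Since $\chi=1$ on $\Omega_2$,

$$\Lambda_jf_\sigma=\epsilon_m\sum_k\sigma_k\int\beta(z)\,\kappa_m(z+L(k-j))\,dz .$$

The integral with $k=j$ is at least $3/4$. The absolute values of the others sum to at most $1/4$. This proves the first assertion.

The sum $\sum_k\kappa(z+Lk)$ is bounded uniformly in $z\in\mathbb R^d$. By (8), $\sum_j|\Lambda_jf|\le Cm^d\|f\|$, which proves the second. □

**Proof of Lemma 3.3:** Write $\log^j(1+s)=\sum_lA_ls^l$. Since $|\log(1+s)|<1$ for $|s|\le1/2$, Cauchy's estimate gives $|A_l|\le2^l$. Put $s=e^{t/H}-1$, so that $t=H\log(1+s)$, and define

$$U_j(t)=H^j\sum_{l\le Hm}A_ls^l .$$

Expanding the powers of $s$ gives the bound on the coefficients.

If $|t|\le H/9$, then $|s|\le1/8$, and $|t^j-U_j(t)|\le(H4^{-H})^m$. If $|t|>H/9$, we use $|s|\le e^{|t|/H}$ to get

$$|t|^j+|U_j(t)|\le\big(3H2^He^{|t|}\big)^m .$$

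Choose $H$ so large that $H4^{-H}\le e^{-K}$, and that $t^2/2-|t|\ge K+\log(3H2^H)$ for all $|t|>H/9$. □

**Proof of Lemma 3.4:** We replace each $\Lambda_jh$ by a piecewise rational function of the parameters, and then count signs piece by piece, as in [2][9]. Let $T=m^{d+2}$, and write $v_k=c_k\phi(\ell_k)$ with $\ell_k(y)=a_k\cdot y+b_k$.

*Step 1: bounding the outer weights.* Let $\ell_k^*$ be the maximum of $\ell_k$ on $\Omega_3$. We have $\ell_k\ge\ell_k^*$ on at least half of the unit ball about a maximizer, and $\omega\ge e^{-Cm}$ on that ball. Hence, for $m\ge m_0$,

$$|c_k|\phi(\ell_k^*)\le e^{Cm}\|v_k\|\le e^{T/4}.$$

If $\ell_k^*<-T$, put $\Delta=-T-\ell_k^*$ and replace $(c_k,\ell_k)$ by $(c_ke^{-\Delta},\ell_k+\Delta)$. On $\Omega_3$ both the old and the new term equal $c_ke^{\ell_k}(1+O(e^{-T}))$, so they differ by at most $Ce^{-3T/4}$.

After these replacements every outer weight satisfies $|c_k|\le2e^{5T/4}$. Changing each term by at most $e^{-T}$ on $\Omega_3$, we may also assume that all coordinates $a_{ki}$ are non-zero.

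*Step 2: piecewise polynomial approximation.* The function $\phi$ is holomorphic and bounded on $|\operatorname{Im}t|\le2$. Define $S=0$ to the left of $-2T$ and $S=1$ to the right of $2T$. On each interval between consecutive integers in $[-2T,2T]$, let $S$ be the Taylor polynomial of $\phi$ of degree $2T$ at the midpoint. Then $S$ has $4T+2$ pieces, and $|\phi-S|\le Ce^{-2T}$.

The kernel $R^{d/p}m^d\operatorname{Re}G_{u_j}$, written with a cosine, extends holomorphically to the polydisc of radius $1/2$ about $y_0$, where it is bounded by $e^{Cm}$. Let $P_j$ be its Taylor polynomial at $y_0$ of degree $2T$ in each variable. Since $6\eta<1/e$, the error on $\Omega_3$ is at most $e^{Cm-2T}$.

Using the modified parameters, set

$$F_j=\sum_kc_k\int_{\Omega_3}\chi P_j\,S(\ell_k)\,dy .$$

The preceding estimates give $|\Lambda_jh-F_j|\le ne^{Cm-3T/4}<e^{-m}$. It therefore suffices to count the sign vectors of $(F_j)$ over all parameters with $a_{ki}\ne0$.

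*Step 3: counting.* Let $S_q$ be the $q$-fold primitive of $S$ that vanishes near $-\infty$. It has the same knots as $S$, and degree at most $2T+q$. For a box $I$ and a polynomial $P$, repeated integration by parts in each variable gives

$$\int_IP(y)\,S(a\cdot y+b)\,dy=\sum_z\sum_s\pm D^sP(z)\;S_{d+s_1+\dots+s_d}(a\cdot z+b)\prod_ia_i^{-s_i-1}.$$

Here $z$ runs over the vertices of $I$, and the signs depend only on $z$ and $s$. Apply this formula to $P=\chi P_j$ on the $3^d$ boxes of $\Omega_3$. They have $4^d$ vertices in all, and only $s_i\le2T+1$ occurs.

For each unit $k$ and each vertex $z$, specify which piece of $S$ contains $\ell_k(z)$. There are at most $(4T+2)^{4^dn}$ specifications. Under each of them, $F_j\prod_{k,i}a_{ki}^{2T+2}$ is a polynomial of degree at most $CnT$ in the $(d+2)n$ parameters, and it has the sign of $F_j$. By Lemma 2.2 the number of sign vectors is at most

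$$(4T+2)^{4^dn}\,(CMnT)^{(d+2)n}\le e^{Cn\log m}.\qquad\square$$

## Appendix B

This appendix contains the proofs of Lemmas 4.1 and 4.2.

**Proof of Lemma 4.1:** All local norms are taken with respect to $dy$. For $|i|_\infty\le K_0m$, let $P_i(z_i)$ be a best approximation to $f$ in $L_p(I_i)$ by polynomials of total degree less than $r$. For all other $i$ put $P_i=0$. In that case $I_i\subset\{|y|\ge K_0\}$.

On cubes of the first kind, the Bramble-Hilbert lemma [5, Chapter 4] gives

$$\|f-P_i(z_i)\|_{L_p(I_i)}\le Cm^{-r}\sum_{|\rho|=r}\|D_y^\rho f\|_{L_p(I_i)}=Cm^{-\gamma}\sum_{|\rho|=r}\|D_x^\rho f\|_{L_p(I_i)} .$$

The weight $\omega$ varies by a bounded factor on each of these cubes, and every point lies in at most $3^d$ cubes. Summing, and using the last assertion of Lemma 2.1 for cubes of the second kind, we get

$$\Big\|\sum_i\mathbf 1_{I_i}|f-P_i(z_i)|\Big\|\le Cm^{-\gamma}.\tag{13}$$

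Let $N_i$ be the sum of the absolute values of the coefficients of $P_i$. By equivalence of norms on polynomials of fixed degree,

$$N_i\|\mathbf 1_{I_i}\|_{L_p}\le C\|P_i(z_i)\|_{L_p(I_i)}\le C\|f\|_{L_p(I_i)} .$$

Since $\omega\ge e^{-Cm}$ on cubes of the first kind, it follows that

$$\Big\|\sum_i\mathbf 1_{I_i}N_i\Big\|\le C,\qquad N_i\le e^{Cm}.\tag{14}$$

Define $c_{il}$ by the following identity in $t\in\mathbb R^d$:

$$\sum_lc_{il}e^{\lambda l\cdot t}=r^d\,P_i\Big(\frac{e^{\lambda t_1}-1}\lambda,\dots,\frac{e^{\lambda t_d}-1}\lambda\Big).$$

Then $\mu_i\le C\lambda^{-r}N_i=Cm^{r^2}N_i$. For $|t|_\infty\le1$ we have $(e^{\lambda t_k}-1)/\lambda=t_k+O(\lambda)$ and $r^d/\sum_le^{\lambda l\cdot t}=1+O(\lambda)$. Hence $|g_i-P_i(z_i)|\le C\lambda N_i$ on $I_i$. Since $\lambda\le m^{-\gamma}$, all three assertions follow from (13) and (14). □

**Proof of Lemma 4.2:** Let $m\ge m_0$. Suppose that every $f_\sigma$ in (12) is within $\delta\epsilon_m$ of a network or mixture with at most $n$ units, where $\delta>0$ is a small constant. In both cases the approximant has the same sign everywhere as a logistic network $h$ with $n$ units.

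Let $Z=\{z:\beta(z)\ge\frac12\max\beta\}$. For $z\in Z$, let $N(z)$ be the number of indices $j$ at which the sign of $h$ at $y=u_j+z/m$ differs from $\sigma_j$. By (8) and (12),

$$c\,\epsilon_m\,m^{-d}\int_ZN(z)\,dz\le\delta\epsilon_m .$$

If $\delta$ is small enough, some $z\in Z$ has $N(z)\le M/4$.

For this $z$, the value of $h$ at $u_j+z/m$ has the form

$$\sum_{k=1}^n\frac{c_k}{1+s_{k0}s_{k1}^{j_1}\cdots s_{kd}^{j_d}},$$

where the numbers $s_{ki}>0$ do not depend on $j$. Clearing the positive denominators gives $M$ fixed polynomials of degree at most $Cnm$ in the $(d+2)n$ variables $c_k,s_{ki}$. Their sign vectors form a dense set. By Lemma 2.2,

$$m^d\le Cn\log(nm).$$

This fails for $m=\lceil C'(n\log n)^{1/d}\rceil$ when $C'$ is large. For that $m$, some $f_\sigma$ has distance at least $\delta\epsilon_m\ge c(n\log n)^{-\gamma/d}$ from all the approximants. □
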